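# Matching and Learning Graph Contraction Patterns on Arbitrary Graphs: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *graph contraction pattern* (*GC-pattern*) represents the labeled graphs from which it can be obtained by merging connected subgraphs into its contractible vertices. In this paper, we determine which classes of GC-patterns can be matched against arbitrary connected graphs, and learned from them, in polynomial time. Over an infinite alphabet, we treat every class given by a family of underlying graphs closed under topological minors and a hereditary family of *cells* (connected groups of contractible vertices), apart from a degenerate case in which matching is graph isomorphism. Both problems are solvable in polynomial time if all cells satisfy a local condition called *tameness* and either (A) the treewidth and the degrees of contractible vertices are bounded, or (B) a minor is excluded and these degrees are at most 2. For every other such class, matching is NP-complete, and polynomial time learning is impossible unless P = NP. Here learning means consistent and conservative inference from positive data, with intermediate hypotheses allowed to lie outside the class.

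## 1 Introduction

Chemical compounds, circuits and linked documents are naturally modeled by graphs. To discover what such data have in common, we need graph patterns that can be matched and learned efficiently. Polynomial time learning algorithms are known for term trees [16], series parallel graph patterns [18] and block preserving outerplanar graph patterns [19]. Yoshimura and Shoudai [20] defined GC-patterns for general graphs. They showed that tree shaped ones are learnable from trees if the alphabet is infinite and contractible vertices have bounded degree. All these results restrict the data to graphs of small treewidth, as do the matching algorithms in [13, 17].

For unrestricted data, the case in which every vertex is contractible is the $H$-Contractibility problem. Brouwer and Veldman [2] showed that it is NP-complete even for the path on four vertices, and further graphs $H$ were classified in [6, 9]. So the conditions of [20] do not suffice for general data. We ask which conditions do.

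A *cell* of a pattern is a component of the subgraph induced by its contractible vertices. A *center* of a cell is a vertex of it that is adjacent to all its other vertices and to all its neighbors. A cell is *tame* if it has a center and each of its non-center vertices has degree at most 2. For example, let $s,t$ be uncontractible and $x,y$ contractible. The path $sxt$ is tame. It remains tame if we add $y$ adjacent to $s,x,t$, which asks for two internally disjoint $s$–$t$ paths in the data. The path $sxyt$ is not tame.

We consider classes specified by a global restriction, closed under topological minors, and a hereditary restriction on cells (Definition 3). Let $d\ge1$ be the supremum of the degrees of contractible vertices. Over an infinite alphabet, a class with a non-tame cell has an NP-complete matching problem. For tame classes, the complexity depends on the underlying graphs of the patterns as follows.

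| | bounded treewidth | unbounded treewidth, some minor excluded | no minor excluded |
|---|---|---|---|
| $d\le 2$ | polynomial | polynomial | NP-complete |
| $3\le d<\infty$ | polynomial | NP-complete | NP-complete |
| $d=\infty$ | NP-complete | NP-complete | NP-complete |

The pattern is part of the input, and the data graph is arbitrary. Unless P = NP, the polynomial entries are also exactly the classes that are polynomial time inferable from positive data, in the sense of Definition 5.

We first prove the hardness results. Secondly we give one matching algorithm for all polynomial entries. It combines dynamic programming in the style of Matoušek and Thomas [13] with theorems of Robertson and Seymour [15] and Grohe [5]. Finally we find minimally generalized patterns by refinement, following the approach of [1, 20], and derive the dichotomy for learning.

## 2 Preliminaries

Graphs are finite and simple. For a vertex set $C$, let $N(C)$ be the set of vertices outside $C$ with a neighbor in $C$, and let $N[C]=C\cup N(C)$. A set is *connected* if it is nonempty and induces a connected subgraph. The *components* of a set are the vertex sets of the components of the subgraph it induces. Two disjoint sets are *adjacent* if an edge joins them. The alphabet $\Sigma$ is infinite, say the natural numbers in binary. A *data graph* is a connected graph with vertex labels in $\Sigma$.

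**Definition 1** ([20])**.** A *GC-pattern* is a triplet $h=(V,E,U)$, where $(V,E)$ is a connected graph and $U\subseteq V$. The vertices in $U$ are *contractible*. The other vertices are *constants* and have labels in $\Sigma$. An *$h$-witness structure* of a data graph $G$ is a partition $\{W(v)\mid v\in V\}$ of $V(G)$ into connected sets such that

1. for distinct $u,v$, the sets $W(u)$ and $W(v)$ are adjacent if and only if $uv\in E$, and
2. for every constant $v$, the set $W(v)$ is a single vertex with the label of $v$.

We say that $G$ *matches* $h$ if it has such a structure. The set of data graphs matching $h$ is $L(h)$.

We write $W(C)=\bigcup_{v\in C}W(v)$. Taking such unions shows:

$(*)$ If $g$ is obtained from $h$ by contracting disjoint connected sets, each into one contractible vertex, then $L(h)\subseteq L(g)$.

**Definition 2.** A *cell* of $h$ is a component $K$ of $U$. Its *ports* are the constants in $N(K)$. A *center* of $K$ is a vertex $z\in K$ with $N[z]=N[K]$. The cell is *tame* if it has a center and every vertex of $K$ that is not a center has degree at most 2. A pattern, or a class of patterns, is tame if all its cells are.

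The *type* of $K$ is the unlabeled graph on $N[K]$ formed by the edges with an end in $K$, with the set $K$ marked. A family $\mathcal K$ of types is *hereditary* if it is closed under two operations: deleting a port, and turning a vertex $v\in K$ into a constant. The second operation yields the types of the components of $K\setminus\{v\}$.

**Definition 3.** Let $\mathcal H$ be a class of graphs closed under topological minors, and let $\mathcal K$ be hereditary. Let $\mathcal P=\mathcal P(\mathcal H,\mathcal K)$ consist of all GC-patterns whose underlying graph is in $\mathcal H$ and whose cell types are in $\mathcal K$. Let $d$ be the supremum of the degrees of contractible vertices in $\mathcal P$. We call $\mathcal P$ a *standard class* if $d\ge1$.

For example, $\mathcal H$ may be any minor-closed class or the class of graphs with a given degree bound. If no contractible vertex has positive degree, matching is isomorphism of labeled graphs, apart from the trivial one-vertex pattern.

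A standard class is closed under relabeling and under turning vertices into constants. It allows one-vertex cells with any number of ports up to $d$. In particular, it contains the pattern consisting of a single contractible vertex, which every data graph matches. We say that $\mathcal H$ *excludes a minor* if some complete graph is a minor of no member of $\mathcal H$. Our two conditions are:

- **(A)** $d<\infty$ and $\mathcal H$ has bounded treewidth.
- **(B)** $d\le2$ and $\mathcal H$ excludes a minor.

In the following problem, membership of $h$ in $\mathcal P$ is promised.

**$\mathcal P$-MATCHING**
**Instance:** A pattern $h\in\mathcal P$ and a data graph $G$.
**Question:** Does $G$ match $h$?

**Theorem 1.** *For a standard class $\mathcal P$, $\mathcal P$-MATCHING is NP-complete in each of the following cases.*

1. *$\mathcal P$ is not tame. Here one fixed pattern suffices.*
2. *$d=\infty$. Here the problem is also W[1]-hard when parameterized by the size of $h$.*
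3. *$d\ge3$ and $\mathcal H$ has unbounded treewidth.*
4. *$\mathcal H$ excludes no minor.*

*These cases cover every standard class except the tame ones satisfying (A) or (B).*

*Proof.* A witness structure is a certificate of polynomial size. The last assertion is immediate from the definitions. We prove hardness in each case.

*Case 1.* Let $K$ be a non-tame cell of a pattern in $\mathcal P$, and let $x$ have maximum degree among the vertices of $K$. If some neighbor $y\in K$ of $x$ has $N[y]\not\subseteq N[x]$, then

(i) $N[x]$ and $N[y]$ are incomparable.

Otherwise $x$ is a center, because $K$ is connected. As $K$ is not tame, some neighbor $y\in K$ then satisfies

(ii) $N[y]\subsetneq N[x]$, and $y$ has two distinct neighbors $t_1,t_2\ne x$.

In both situations there is a vertex $s\in N[x]\setminus N[y]$. Turn every vertex other than $x,y$ into a constant, and give all constants distinct labels. This gives a pattern $h\in\mathcal P$.

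The following problem is NP-complete [7]. Given a connected graph $F$, two vertices $p,q$, and a nonempty set $Z\subseteq V(F)\setminus\{p,q\}$, can $V(F)$ be partitioned into two connected sets, one containing $Z$ and the other containing $p$ and $q$?

Construct $G$ from $h-\{x,y\}$ and $F$, giving the vertices of $F$ a new label. Join every constant neighbor of $x$ to all of $Z$. Join every constant neighbor of $y$ to $p$ and $q$, but in situation (ii) omit the edges $t_1q$ and $t_2p$. A partition as required gives sets $W(x)\supseteq Z$ and $W(y)\supseteq\{p,q\}$ of a witness structure. These two sets are adjacent because $F$ is connected.

Conversely, in any witness structure the labels force each constant onto itself, so $W(x)$ and $W(y)$ partition $V(F)$. Since $s$ is not adjacent to $y$, we have $Z\subseteq W(x)$. In situation (i), a vertex of $N[y]\setminus N[x]$ likewise forces $p,q\in W(y)$. In situation (ii), $W(y)$ must be adjacent to both $t_1$ and $t_2$, which again forces $p,q\in W(y)$.

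*Case 2.* For every $k$, the class contains the star with a contractible middle vertex and $k$ constant leaves labeled $a$. Given a graph $F$, label its vertices $a$ and add a vertex with another label adjacent to all of them. The result matches the star if and only if $F$ has an independent set of size $k$. This problem is NP-hard, and W[1]-hard in $k$ [4].

*Case 3.* Every planar graph is a minor of all graphs of sufficiently large treewidth [14], and a minor of maximum degree 3 is a topological minor. Hence $\mathcal H$ contains all planar graphs of maximum degree 3.

We reduce from PLANAR 3SAT [10], with at most three literals per clause. We may assume that the incidence graph is connected, since two components can be joined by a clause containing a variable of each and a new variable. We may also assume that it has maximum degree 3, since a variable with many occurrences can be replaced by a cycle of implications between copies.

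The pattern $h$ is the incidence graph with every edge $e$ subdivided by a constant labeled $e$. The variable and clause vertices are contractible. Thus $h\in\mathcal P$.

For every incidence $e=xc$, the graph $G$ has two adjacent vertices $e_x,e_c$ labeled $e$. Its other vertices have a new label. The vertices are divided into groups.

- The group of a variable $x$ consists of all $e_x$ and a vertex $z_x$ adjacent to them. Two vertices $e_x,f_x$ are adjacent if their occurrences have opposite signs.
- The group of a clause $c$ consists of all $e_c$ and two nonadjacent vertices $p_c,q_c$, each adjacent to all $e_c$.

Given a satisfying assignment, choose $e_x$ for the constant $e$ if its literal is true, and $e_c$ otherwise. The chosen vertices are pairwise nonadjacent, and the remainder of each group is connected. The vertex chosen for $e=xc$ is adjacent to exactly the remainders of the groups of $x$ and $c$. So $G$ matches $h$.

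Conversely, a witness structure chooses one of $e_x,e_c$ for each $e$. The remainders of the groups are nonempty and pairwise nonadjacent. The number of components of their union equals the number of cells, which is the number of groups, so each remainder is connected. Hence every clause $c$ has an unchosen $e_c$, whose partner $e_x$ is chosen. Chosen vertices are pairwise nonadjacent, so the literals of the chosen $e_x$ are consistent. Making them true satisfies the formula.

*Case 4.* Now $\mathcal H$ contains all graphs of maximum degree 3. We adapt the idea behind the hardness of isomorphism with lists [8, 12], using gadgets in the style of [3]. Take a 3SAT formula with three distinct variables per clause and a connected incidence graph. We build a graph $Q$ whose nodes $q$ carry sets $\mathrm{var}(q)$ of variables.

- For each variable $x$, take a path with one node per occurrence of $x$. Its nodes carry $\{x\}$.
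- For each clause $c$, take a path with one node per variable of $c$. Its nodes carry all three variables. Call one end $q_c$.
- For each occurrence of $x$ in $c$, join its node on the path of $x$ to its node on the path of $c$ through two new nodes. In this order they carry $\{x\}$ and $\{x,y\}$, where $y$ is another variable of $c$.

The nodes carrying any given variable form a connected set.

Let $H$ have a vertex $(q,\tau)$, labeled $q$, for every node $q$ and every $\tau:\mathrm{var}(q)\to\{0,1\}$. Join $(q,\tau)$ to $(q',\tau')$ if $qq'\in E(Q)$ and $\tau,\tau'$ agree on their common variables. Attach a leaf to every $(q_c,\tau)$.

For $qq'\in E(Q)$, a vertex over $q$ has $2^{|\mathrm{var}(q')\setminus\mathrm{var}(q)|}$ neighbors over $q'$. Thus $H$ has maximum degree 3. Two vertices over $q_c$ that agree on a variable are joined by a path, so all vertices over $q_c$ lie in one component. Every vertex has a path to one of them, so $H$ is connected.

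The pattern $h\in\mathcal P$ is $H$, where all $(q,\tau)$ are constants, each leaf at $(q_c,\mathbf 0)$ is a constant labeled *yes*, and the other attached leaves are contractible. The graph $G$ is $H$, where the leaf at $(q_c,\tau)$ is labeled *yes* if $\tau$ satisfies $c$ and *no* otherwise.

A satisfying assignment $\rho$ gives a witness structure through the automorphism $(q,\tau)\mapsto(q,\tau\oplus\rho|_{\mathrm{var}(q)})$. Conversely, a witness structure sends each $(q,\mathbf0)$ to some $(q,\tau_q)$. The $\tau_q$ agree along the edges of $Q$, so they are restrictions of one assignment. The constant leaves ensure that it satisfies every clause. $\square$

## 3 A Polynomial Time Matching Algorithm for Tame Patterns

Fix integers $m\ge2$ and $r\ge1$. We regard a data graph as a pattern in which every vertex is a constant, so the following notions apply to both.

**Definition 4.** A *piece* is a connected set $C$ whose neighborhood $N(C)$ has at most $m$ vertices, all of them constants. A *splitter* of $C$ is a nonempty set $X\subseteq C$ of constants such that every component of $C\setminus X$ is a piece.

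Suppose that $C$ and every component $D$ of $C\setminus X$ have at most two neighbors. The *torso* is then the graph induced on $N(C)\cup X$, with $N(C)$ and each $N(D)$ made into a clique.

A splitter is *small* if $|X|\le m+1$. It is *large* if it is not small and its torso is defined, is 3-connected and has no $K_r$ minor. It is *simple* if it is small or large.

A piece $C$ is *decomposable* if it is a tame cell with $|N[C]|\le m+1$, or if it has a simple splitter $X$ such that all components of $C\setminus X$ are decomposable. A pattern $h$ is decomposable if $V(h)$ is.

A piece without constants is a cell. Splitters never divide a cell, so the final pieces in a decomposition of $h$ are exactly the cells of $h$.

**Lemma 1.** *Let $\mathcal P$ be a tame standard class satisfying (A) or (B). There are $m\ge\max\{d,2\}$ and $r$ such that, in every pattern of $\mathcal P$, every piece containing a constant has a simple splitter. Hence every pattern of $\mathcal P$ is decomposable.*

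*Proof.* Every cell $K$ has a center, so $|N[K]|\le d+1$ and $K$ has at most $d$ ports. Thus the last assertion follows from the first by induction. Let $H$ be the underlying graph of a pattern in $\mathcal P$, and let $C$ be a piece containing a constant $x_0$.

Assume (A). Choose $k$ so that all graphs in $\mathcal H$ have tree decompositions with bags of size at most $k$. Put $w=kd$ and $m=2w+2$, and let $r$ be arbitrary. By the usual balanced separator property, some bag $B$ has the property that every component of $H-B$ contains at most $m/2$ vertices of $N(C)$. Let $B^*$ consist of the constants in $B$ and the ports of all cells meeting $B$. Then $|B^*|\le w$. Put $X=(B^*\cap C)\cup\{x_0\}$.

Let $D$ be a component of $C\setminus X$. Its neighbors lie in $N(C)\cup X$, so they are constants. If $D$ meets $B$, it contains a cell meeting $B$. All ports of that cell are in $X$ or outside $C$, so $D$ equals the cell and $|N(D)|\le d$. Otherwise $D$ lies in a component $D^\circ$ of $H-B$, and
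$$N(D)\subseteq (N(C)\cap D^\circ)\cup B^*\cup\{x_0\}.$$
Then $|N(D)|\le m/2+w+1=m$. So $X$ is a small splitter.

Assume (B). Put $m=2$, and choose $r$ so that $\mathcal H$ excludes $K_{r-1}$. The set of all constants in $C$ is a splitter. Take an inclusion-minimal splitter $X$, and suppose that it is not small. Its torso $T$ is a minor of $H$ with at most one edge added, namely the edge within $N(C)$. So $T$ has no $K_r$ minor.

Suppose that $T$ is not 3-connected. It has at least four vertices, so $T-Y$ is disconnected for some two-element set $Y$. As $N(C)$ is a clique of $T$, some component $R$ of $T-Y$ avoids $N(C)$. At least three vertices of $T$ lie outside $R$, so $X_1=X\setminus R$ is nonempty.

A component of $C\setminus X_1$ that avoids $R$ is a component of $C\setminus X$. One that meets $R$ has all its neighbors in $Y$, because $N(D)$ is a clique of $T$ for every component $D$ of $C\setminus X$. Thus $X_1$ is a splitter, contrary to minimality. Hence $X$ is large. $\square$

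**Lemma 2.** *All pieces of a pattern or data graph, and all their simple splitters, can be listed in polynomial time.*

*Proof.* A piece is a component left after deleting at most $m$ vertices. Small splitters are found by exhaustive search.

Let $X$ be a large splitter of $C$, and let $Y$ be any three vertices of its torso. Let $J$ be the graph induced on $N[C]$, with $N(C)$ made into a clique. We claim that a vertex $v\in V(J)\setminus Y$ belongs to the torso if and only if $J$ has three paths from $v$ to $Y$ that pairwise share only $v$.

If $v$ is in the torso, such paths exist in the torso by 3-connectivity. Their edges that are missing from $J$ can be replaced by paths through distinct components of $C\setminus X$. If $v$ is in a component $D$ of $C\setminus X$, every path from $v$ to $Y$ meets $N(D)$, which has at most two vertices. This proves the claim.

So $Y$ determines $X$, which can be computed by maximum flows. We try all $Y$ and check the definition. Testing for a fixed minor takes polynomial time [15]. $\square$

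A *triple* $(C,C',\pi)$ consists of a piece $C$ of $h$, a piece $C'$ of $G$, and a bijection $\pi:N(C)\to N(C')$. A *model* of it is a partition $\{W(v)\mid v\in C\}$ of $C'$ into connected sets, extended by $W(a)=\{\pi(a)\}$ for $a\in N(C)$. It must satisfy condition 1 of Definition 1 for all distinct $u\in C$ and $v\in N[C]$, and condition 2 for all constants in $C$. Thus $G$ matches $h$ if and only if $(V(h),V(G),\emptyset)$ has a model.

Let $X$ and $X'$ be splitters of $C$ and $C'$. A *correspondence* between them consists of

- a bijection $\psi:N(C)\cup X\to N(C')\cup X'$ that extends $\pi$, preserves the labels on $X$, and preserves adjacency and nonadjacency of pairs with an end in $X$, and
- a bijection $D\mapsto D'$ from the components of $C\setminus X$ to those of $C'\setminus X'$ with $N(D')=\psi(N(D))$.

Its *subtriples* are the triples $(D,D',\psi|_{N(D)})$. If one torso is defined, then so is the other, and $\psi$ is an isomorphism between them.

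**Lemma 3.** *Let $X$ be a simple splitter of $C$. Then $(C,C',\pi)$ has a model if and only if, for some simple splitter $X'$ of $C'$, there is a correspondence all of whose subtriples have models.*

*Proof.* Given a model, let $\psi(v)$ be the unique vertex of $W(v)$, and put $X'=\psi(X)$. The sets $W(D)$ are connected, are pairwise nonadjacent, and cover $C'\setminus X'$. So they are its components. Moreover $N(W(D))=\psi(N(D))$. This gives a correspondence, and the model restricts to models of its subtriples. The splitter $X'$ is simple because $X$ is.

Conversely, put $W(v)=\{\psi(v)\}$ for $v\in X$, and use the models of the subtriples on the components. Pairs within $N(C)\cup X$ are handled by $\psi$. A pair $u\in D$, $v\in N[D]$ is handled by the model for $D$. If $u\in D$ and $v\notin N[D]$, then $W(v)$ avoids $N[D']$, so the pair is nonadjacent on both sides. $\square$

The next lemma is the base of the recursion. We use the following result of Robertson and Seymour [15]. Given a graph and terminal sets of bounded total size, one can decide in polynomial time whether the terminal sets lie in pairwise disjoint connected sets. The idea of shrinking the witness sets of low-degree vertices goes back to the work on $H$-Contractibility [2, 9].

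**Lemma 4.** *If $K$ is a tame cell with $|N[K]|\le m+1$, one can decide in polynomial time whether $(K,C',\pi)$ has a model.*

*Proof.* Let $Z$ be the set of centers, fix $z\in Z$, and put $Y=K\setminus Z$. If a model exists, take one minimizing $|W(Y)|$.

Let $y\in Y$. Let $t$ be the neighbor of $y$ other than $z$ if there is one, and put $t=z$ otherwise. Let $u\in W(y)$ be any vertex with a neighbor in $W(t)$. Suppose that a component of $W(y)\setminus\{u\}$ is adjacent to $W(z)$, and move it into $W(z)$. Both sets remain connected, and $u$ keeps $W(y)$ adjacent to $W(t)$ and $W(z)$. No forbidden adjacency arises, since $z$ is a center. This contradicts minimality.

Therefore $u$ is the only vertex of $W(y)$ with a neighbor in $W(z)$. This holds for every choice of $u$, so $u$ is also the only one with a neighbor in $W(t)$. The set $N[C']\setminus W(y)$ is connected, because $z$ is a center. Hence it is a component of $N[C']\setminus\{u\}$. This leaves at most $|V(G)|^2$ candidates for $W(y)$.

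Try all choices of candidates for the at most $m$ vertices of $Y$. Check that they are disjoint connected subsets of $C'$ with the required adjacencies and nonadjacencies among themselves and to the images of the ports. It remains to partition $R=C'\setminus W(Y)$ into $|Z|$ connected sets that are adjacent to each other and to every $W(v)$ with $v\in N[K]\setminus Z$.

Such a partition exists if and only if $R$ is connected and contains $|Z|$ disjoint connected sets with these adjacencies. Indeed, unused vertices of $R$ can be added one at a time to adjacent sets. Guess one vertex of each set and one edge for each required adjacency. This yields polynomially many instances of the problem of [15], each with boundedly many terminals. $\square$

A large splitter may admit exponentially many bijections $\psi$, so we need another tool. Suppose that for graphs $T,T'$ we are given allowed pairs of vertices and allowed pairs of oriented edges. An isomorphism is *allowed* if it uses only allowed pairs. For vertex constraints, polynomial time algorithms for planar graphs and graphs of bounded treewidth are given in [8].

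**Lemma 5.** *For connected graphs $T,T'$ with no $K_r$ minor, the existence of an allowed isomorphism can be decided in polynomial time.*

*Proof.* Grohe's Definable Structure Theorem [5] states that graphs with no $K_r$ minor have ordered treelike decompositions definable in fixed-point logic. We use it in the following form. From $T$ one can compute in polynomial time an acyclic digraph whose nodes $t$ carry disjoint sets $\sigma(t),\alpha(t)\subseteq V(T)$. Put
$$\gamma(t)=\sigma(t)\cup\alpha(t),\qquad \beta(t)=\gamma(t)\setminus\bigcup_{u\text{ child of }t}\alpha(u).$$
Then:

1. $N(\alpha(t))\subseteq\sigma(t)$.
2. If $u$ is a child of $t$, then $\alpha(u)\subseteq\alpha(t)$ and $\gamma(u)\subseteq\gamma(t)$.
3. Two children $u_1,u_2$ of a node either are *parallel*, meaning that they have the same $\sigma$ and $\alpha$, or satisfy $\gamma(u_1)\cap\gamma(u_2)=\sigma(u_1)\cap\sigma(u_2)$.
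4. Some node has $\alpha(t)=V(T)$.
5. Each $\beta(t)$ comes with a linear order.

The construction is canonical: every isomorphism of graphs induces an isomorphism of these structures.

It follows that $\sigma(t)\subseteq\beta(t)$, and that $\sigma(u)\subseteq\beta(t)$ for each child $u$ of $t$. Also, $\gamma(t)$ is the disjoint union of $\beta(t)$ and the sets $\alpha(u)$, taken once for each parallel class of children. Every edge within $\gamma(t)$ lies within $\beta(t)$ or within some $\gamma(u)$.

For nodes $t$ of the structure of $T$ and $t'$ of that of $T'$ with $|\beta(t)|=|\beta(t')|$, let $\iota_{t,t'}:\beta(t)\to\beta(t')$ be the order-preserving bijection. Call $(t,t')$ *good* if

- $\iota_{t,t'}$ is an allowed isomorphism of the induced subgraphs and maps $\sigma(t)$ onto $\sigma(t')$, and
- there is a bijection between the parallel classes of children of $t$ and of $t'$ such that corresponding classes contain a good pair $(u,u')$ with $\iota_{u,u'}=\iota_{t,t'}$ on $\sigma(u)$.

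All good pairs are computed from the sinks upward by bipartite matching.

By induction, if $(t,t')$ is good, then $\iota_{t,t'}$ extends to an allowed isomorphism from $T[\gamma(t)]$ to $T'[\gamma(t')]$. To see this, take its union with the extensions for the selected pairs of children, and use the description of $\gamma(t)$ above on both sides. Conversely, if $\psi$ is an allowed isomorphism from $T$ to $T'$, then canonicity and induction show that every pair $(t,\psi(t))$ is good. So an allowed isomorphism exists exactly when some good pair has $\gamma(t)=V(T)$ and $\gamma(t')=V(T')$. $\square$

---

**Algorithm** GC-MATCHING;
**Input:** A decomposable pattern $h$ and a data graph $G$.

**Step 1:** (Initialization) List the pieces of $h$ and $G$ and their simple splitters.

**Step 2:** (Iteration) Process all triples $(C,C',\pi)$ in increasing order of $|C|$.

2.1 If $C$ is a cell, mark the triple if it has a model.

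2.2 Otherwise, mark it if some simple splitters $X$ of $C$ and $X'$ of $C'$ have a correspondence all of whose subtriples are marked.

**Step 3:** (Decision) Accept if and only if $(V(h),V(G),\emptyset)$ is marked.

---

**Theorem 2.** *For fixed $m$ and $r$, GC-MATCHING decides in polynomial time whether a data graph matches a decomposable pattern. In particular, $\mathcal P$-MATCHING is solvable in polynomial time for every tame standard class satisfying (A) or (B).*

*Proof.* By Lemma 3 and induction, every marked triple has a model, and every triple that has a model and a decomposable first entry is marked.

Lemmas 2 and 4 handle Steps 1 and 2.1. In Step 2.2 we may assume $|X|=|X'|$. For small splitters, try every $\psi$ and find the bijection of components by bipartite matching.

For large splitters, every $N(D)$ is a vertex or an edge of the torso, and the same holds in $G$. The bijection of components can be chosen separately for each such neighborhood. So the requirements on a torso isomorphism $\psi$ are the following.

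- At each vertex $v$, it respects $\pi$ or the label. The components with neighborhood $\{v\}$ have a perfect matching, through marked triples, with those with neighborhood $\{\psi(v)\}$.
- At each torso edge $uv$, it preserves adjacency and nonadjacency in the original graphs if $u$ or $v$ is in $X$. The components with neighborhood $\{u,v\}$ have such a matching with those with neighborhood $\{\psi(u),\psi(v)\}$.

Each requirement depends only on the image of one vertex or one oriented edge, and can be evaluated in polynomial time. Lemma 5 therefore applies. The last assertion follows from Lemma 1. $\square$

We can also locate the hardness in cases 3 and 4 of Theorem 1. For tame classes with $d<\infty$, it is confined to a factor depending on the pattern.

**Theorem 3.** *For every integer $d$ there is an exponent $c$ with the following property. For each tame pattern $h$ whose contractible vertices have degree at most $d$, membership in $L(h)$ is decidable in $O(|V(G)|^c)$ time. The algorithm and the hidden constant may depend on $h$.*

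*Proof.* A graph is *$(s,d)$-unbreakable* if it has no separation of order at most $d$ with more than $s$ vertices strictly on each side. Lokshtanov et al. [11] proved that for every monadic second-order property and every $d$ there is an $s\ge1$ such that an $O(n^c)$ algorithm on $(s,d)$-unbreakable inputs, with $c>4$, yields one on all inputs. Matching $h$ is such a property, using one vertex predicate for each label in $h$.

Consider a witness structure of an $(s,d)$-unbreakable graph $G$. If $|W(K)|\le s$ for all cells $K$, then $|V(G)|\le s|V(h)|$, and exhaustive search suffices. Otherwise some $W(K)$ has at most $d$ neighbors and at most $s+d$ vertices outside it. With $m=\max\{d,2\}$, try every cell $K$, every such piece of $G$, and every assignment of the outside vertices to $V(h)\setminus K$. Test the remaining triple by Lemma 4. The exponent of the running time depends only on $d$. $\square$

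## 4 A Polynomial Time Algorithm for the Minimal Language Problem

**Definition 5.** A standard class $\mathcal P$ is *polynomial time inferable from positive data* if there is an algorithm with the following behavior on every enumeration $G_1,G_2,\dots$ of every $L(h)$ with $h\in\mathcal P$, repetitions being allowed. After reading $G_i$, it outputs a GC-pattern $g_i$ in time polynomial in the total size of $G_1,\dots,G_i$. Moreover:

1. (Consistency) $G_1,\dots,G_i\in L(g_i)$.
2. (Conservativeness) If $G_{i+1}\in L(g_i)$, then $g_{i+1}=g_i$.
3. (Convergence) The outputs are eventually equal to one pattern $g$ with $L(g)=L(h)$.

We do not require $g_i\in\mathcal P$. Accordingly, we use the following form of the minimal language problem.

**MINIMAL LANGUAGE PROBLEM RELATIVE TO $\mathcal P$**
**Instance:** A nonempty finite set $S$ of data graphs.
**Problem:** Find a GC-pattern $h$ with $S\subseteq L(h)$ such that no $f\in\mathcal P$ satisfies $S\subseteq L(f)\subsetneq L(h)$.

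For $a\in\Sigma$, let $h^a\in L(h)$ be the data graph obtained by giving the label $a$ to all contractible vertices of $h$.

**Lemma 6.** *If $h^a\in L(g)$ and no constant of $g$ is labeled $a$, then every $g$-witness structure of $h^a$ sends the constants of $g$ to constants of $h$, and $L(h)\subseteq L(g)$.*

*Proof.* The first assertion follows from the labels. The second then follows from $(*)$. $\square$

Let $\mathcal P$ be a tame standard class satisfying (A) or (B), and take $m,r$ from Lemma 1. Fix $G_1\in S$. We use two operators, each replacing one cell $K$ of the current pattern.

- **R1.** Replace $K$ by a tame cell $K'$ with the same ports, where $|K'|>|K|$ and $|N[K']|\le m+1$.
- **R2.** Choose a piece $C'$ of $G_1$, a bijection $\pi:N(K)\to N(C')$, and a simple splitter $X'$ of $C'$. Keep the vertices of $X'$ as constants, and contract each component of $C'\setminus X'$ into one contractible vertex. Put the result in place of $K$, attached to the ports according to $\pi$.

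The operators need not shrink the language at every step. We will need only termination and minimality of the final result.

---

**Algorithm** GC-MINL;
**Input:** A nonempty finite set $S$ of data graphs.

**Step 1:** Let $h$ be a single contractible vertex.

**Step 2:** While some $h'$ obtained from $h$ by R1 or R2 satisfies $S\subseteq L(h')$, replace $h$ by such an $h'$.

**Step 3:** Output $h$.

---

**Theorem 4.** *Let $\mathcal P$ be a tame standard class satisfying (A) or (B). Then GC-MINL solves the minimal language problem relative to $\mathcal P$ in polynomial time, and its output is decomposable.*

*Proof.* Each operator replaces a final piece of a decomposition by a decomposable piece with the same neighborhood. This changes no splitter, neighborhood or torso higher in the decomposition. So every candidate is decomposable and can be tested by Theorem 2.

By Lemma 2, there are polynomially many candidates in each round. An accepted candidate lexicographically increases the pair (number of constants, number of vertices). Both entries are at most $|V(G_1)|$, so there are polynomially many rounds.

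Let $h$ be the output, and suppose that $S\subseteq L(f)\subsetneq L(h)$ for some $f\in\mathcal P$. Choose a label $a$ not occurring in $h$, and an $h$-witness structure $W$ of $f^a$. By Lemma 6, it identifies the constants of $h$ with constants of $f$. Thus, for every cell $K$ of $h$, the set $W(K)$ is a piece of $f$ with the same neighborhood as $K$.

If every $W(K)$ has no constant and has size $|K|$, then $f$ and $h$ are isomorphic patterns, which is impossible. So choose $K$ such that $C=W(K)$ contains a constant or is larger than $K$. Let $f_1$ be $h$ with $K$ replaced by the piece $C$ of $f$. It is obtained from $f$ by contracting the witness sets of the vertices in the other cells. By $(*)$, $S\subseteq L(f_1)$.

If $C$ has no constant, it is a tame cell of $f$ with $|C|>|K|$ and $|N[C]|\le d+1\le m+1$. Then R1 produces $f_1$, and the algorithm would not have stopped.

Otherwise $C$ has a simple splitter $X$ by Lemma 1. Obtain $f_2$ from $f_1$ by contracting each component of $C\setminus X$ into a contractible vertex. Again $S\subseteq L(f_2)$. An $f$-witness structure of $G_1$ restricts to a model of some triple $(C,C',\pi)$. By Lemma 3, there is a correspondence between $X$ and a simple splitter $X'$ of $C'$. With these choices R2 produces $f_2$, and again the algorithm would not have stopped. $\square$

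*Remark.* Suppose that $d=2$ and $\mathcal H$ is defined by a nonempty finite list of excluded minors, as the planar graphs are. Then we can take $m=2$ and accept only candidates in $\mathcal P$. The proof still applies: $f_1$ and $f_2$ are contractions of $f$, and their cells are cells of $h$, cells of $f$, or single vertices with at most two ports. For these classes we therefore find a minimally generalized pattern within the class, exactly as required in [20].

**Theorem 5.** *Let $\mathcal P$ be a standard class over an infinite alphabet.*

1. *If $\mathcal P$ is tame and satisfies (A) or (B), then $\mathcal P$-MATCHING is solvable in polynomial time, and $\mathcal P$ is polynomial time inferable from positive data.*
2. *Otherwise $\mathcal P$-MATCHING is NP-complete, and $\mathcal P$ is not polynomial time inferable from positive data unless P = NP.*

*Proof.* The assertions on matching are Theorems 1 and 2.

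For the first assertion on learning, we use Angluin's scheme [1]. Run GC-MINL on the first example. Afterwards keep the hypothesis whenever the new example matches it, and otherwise run GC-MINL on all examples seen so far. By Theorems 2 and 4, this takes polynomial time and is consistent and conservative.

Only finitely many GC-pattern languages contain $G_1$, and an abandoned language is never used again. So the hypotheses converge to some $g$. If the target is $h$, then $L(h)\subseteq L(g)$ by consistency. The sample from which $g$ was computed lies in $L(h)$, so Theorem 4 rules out a proper inclusion.

For the second assertion, we turn any learner for $\mathcal P$ into a matching algorithm. The class contains the pattern matched by all data graphs. Hence the learner is consistent, conservative and polynomial time on every finite sequence of data graphs.

Given $h\in\mathcal P$ and $G$, choose distinct labels $a,b$ not occurring in $h$, and present $h^a,h^b,G$. Since $h^b\in L(g_2)$, no constant of $g_2$ is labeled $a$. Since $h^a\in L(g_2)$, Lemma 6 gives $L(h)\subseteq L(g_2)$. On an enumeration of $L(h)$ starting with $h^a,h^b$, the learner would therefore keep $g_2$ forever. By convergence, $L(g_2)=L(h)$.

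Consistency and conservativeness now give $G\in L(h)$ if and only if $g_3=g_2$. This solves $\mathcal P$-MATCHING in polynomial time, so P = NP by Theorem 1. $\square$

## 5 Conclusions

For standard classes over an infinite alphabet, and assuming P ≠ NP, polynomial time matching and polynomial time inference from arbitrary graphs have the same boundary. The cells must be tame, and the degree bound assumed in [20] is necessary. Contractible vertices of degree 3 or more require bounded treewidth, whereas those of degree at most 2 can be used in any class of patterns that excludes a minor.

Our theorem classifies classes of patterns for unrestricted data. It does not classify single non-tame patterns, a task that includes $H$-Contractibility. Nor does it cover restricted data, such as the trees of [20], for which non-tame classes can be tractable. We leave open the corresponding classification over finite alphabets, and whether hypotheses can always be kept inside the class under condition (A).
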